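# Sharp Dimension Limits for Conditional Independence Testing via Block-Residualized, Spectrally Clipped Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem for the KREDIT test states that a fitted distance statistic is equivalent to its oracle and asymptotically Gaussian. Its examples require dimension $d=o(n)$ for constant conditional means and $d=o(n^{1/3})$ for nonconstant scalar conditioning. We determine how far this conclusion extends. Residualizing within small blocks removes the bias caused by regression noise, and clipping one Gram spectrum relaxes the product-rate condition on the remaining errors. In Gaussian location models with Lipschitz means, scalar conditioning and diverging dimensions $p,q$, the conclusion is attainable by some statistic if and only if $\min(p,q)=o(n^3)$ and $\max(p,q)=o(n^5)$. We prove the corresponding characterization for Hölder classes. Analytic means permit $\log d=o(n)$, and constant means place no upper limit on $d$. Finite-sample calibration bounds and a matching threshold for power complete the analysis.

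## 1 Introduction

Residual-based tests of $X\perp\!\!\!\perp Y\mid Z$ regress features of $X$ and $Y$ on $Z$ and measure the covariance that remains. KREDIT (Anonymous, 2026) does so with distance features. Its Theorem 1 gives conditions under which the fitted statistic behaves as though both regressions were known.

Dimension makes these conditions restrictive. For standard Gaussian vectors in $\mathbb R^d$, even a sample mean of distance features has squared error of order $\sqrt d/n$. The usual requirement that the product of the two squared errors be $o(1/n)$ thus stops at $d=o(n)$. At the Lipschitz regression rate $\sqrt d\,n^{-2/3}$, it stops at $d=o(n^{1/3})$. We ask which restrictions belong to the testing problem itself.

### 1.1 Major contributions

*First, we weaken the nuisance condition.* Theorem 1 obtains the conclusion of the KREDIT theorem for a modified statistic. Only approximation errors enter the product-rate condition, and one of them may be replaced by a spectral level. The second relaxation applies to arbitrary independently trained learners.

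*Second, we find the exact dimension range.* Theorems 2 and 4 give matching sufficient and necessary conditions in Hölder location models. Necessity holds for all statistics.

*Third, we show that the range also governs power.* With equal dimensions and smoothness, every signal of larger order than $1/n$ in a specified class is detected below the threshold. Above it, no valid test has this property (Theorems 3 and 5).

### 1.2 Related works

Product-rate conditions underlie the generalised covariance measure (Shah & Peters, 2020), its Hilbertian and kernel versions (Lundborg et al., 2022; Bergen et al., 2026), and recent generative tests (Zhang et al., 2026). Pogodin et al. (2025) reduce regression bias by splitting, and He et al. (2025) study its effect on size. Among the conditional results known to us, KREDIT is the closest, because it makes the tested dimensions explicit. Our comparisons refer to its main text; its appendices were not available to us.

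For the scalar expected conditional covariance, the product rate is optimal without structural assumptions (Balakrishnan et al., 2023). With $r$ covariates, undersmoothing reaches the smoothness threshold $r/4$ of Robins et al. (2009); see Newey & Robins (2018) and McClean et al. (2024). Our small blocks follow that principle and the older idea of differencing (Rice, 1984). Binning and local-polynomial debiasing for conditional independence appear in Neykov et al. (2021) and Gao et al. (2026).

Capping a spectrum to suppress confounding is the trim transform of Ćevid et al. (2020), developed for sparse regression. The oracle limit follows Hall (1984) and Gao et al. (2021), and the linearization of distances follows Zhu et al. (2020). Our rank-one mixtures adapt those of Ramdas et al. (2016) and KREDIT. The new elements are the clipped transfer bound and the two sharp dimension thresholds.

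Table 1: Guarantees for oracle-equivalent Gaussian calibration.

| Setting | KREDIT | This paper |
|---|---|---|
| Constant means | $d=o(n)$ | No upper limit on $d$ |
| Kolmogorov rate, constant means | $(n^{-1}+d^{-2})^{1/5}+(d/n)^{2/3}$ | $(n^{-1}+d^{-2})^{1/5}$ |
| Nonconstant scalar conditioning | $d=o(n^{1/3})$ | Lipschitz: $d=o(n^3)$, sharp; analytic: $\log d=o(n)$ |
| Lower bounds | No nuisance difficulty | Determined by the nuisance |

Section 2 defines the statistic and Section 3 states the theory. Appendices A–C contain the assumptions, main proofs and supporting lemmas.

## 2 Problem formulation and the statistic

### 2.1 Population target and conditional residualization

We observe $n$ independent copies of $U=(X,Y,Z)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^r$. The law may change with $n$, while $r$ is fixed. Primes denote independent copies and $\|\cdot\|_\nu$ denotes the $L^\nu$ norm. Let $\phi_X$ be a feature map of the kernel $\frac12(\|x\|+\|x'\|-\|x-x'\|)$, and put
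$$m_X(z)=\mathbb E[\phi_X(X)\mid Z=z],\qquad r_X=\phi_X(X)-m_X(Z).$$
With the same definitions for $Y$, set
$$t=r_X\otimes r_Y,\quad H(U,U')=\langle t,t'\rangle,\quad \theta=\|\mathbb Et\|^2,\quad \sigma^2=\mathbb EH^2.$$
This $H$ is one quarter of KREDIT's kernel. Write $C_n=\binom n2$ and $H_{ij}=H(U_i,U_j)$. The oracle statistic is $U_n^o=C_n^{-1}\sum_{i<j}H_{ij}$. With $\Gamma(u,v)=\mathbb E[H(u,U)H(v,U)]$, its Gaussian approximation is controlled by
$$A_n=\frac{\mathbb EH^4}{n\sigma^4},\qquad B_n=\frac{\mathbb E\Gamma(U,U')^2}{\sigma^4}.$$
The conclusion of the KREDIT theorem is
$$\frac{\sqrt{C_n}(\widehat U_n-U_n^o)}{\sigma}\xrightarrow{P}0,\qquad \frac{\widehat\sigma_n^2}{\sigma^2}\xrightarrow{P}1,\qquad T_n=\frac{\sqrt{C_n}\widehat U_n}{\widehat\sigma_n}\xrightarrow{d}N(0,1).\tag{1}$$

### 2.2 Algorithm and inferential statistic

Let $\widetilde m_X,\widetilde m_Y$ be optional pilot fits from independent data, equal to zero by default. Let $\mathcal Z$ consist of the pilots and all the $Z_i$.

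**Algorithm 1.** Choose a block size $k\le n$ and a level $\tau\in(0,1]\cup\{\infty\}$.

1. Using only $\mathcal Z$, partition the indices into blocks of size at most $k$ and choose a block-diagonal orthogonal projection $P$. Put $Q=I-P$.
2. Form $\widehat r_{X,i}=\sum_jQ_{ij}\{\phi_X(X_j)-\widetilde m_X(Z_j)\}$, and likewise $\widehat r_{Y,i}$.
3. Let $\mathcal O$ set all within-block entries of a matrix to zero. Put $\widehat G_X=\mathcal O\operatorname{Gram}(\widehat r_X)$ and $\widehat G_Y=\mathcal O\operatorname{Gram}(\widehat r_Y)$.
4. Let $\Pi$ clip eigenvalues to $[-n\tau a_X,n\tau a_X]$, where $a_X$ is the scale in Assumption 1. Put $M=\mathcal O\Pi(\widehat G_X)$ and $\widehat H_{ij}=M_{ij}\widehat G_{Y,ij}$.
5. Return $T_n$, computed from $\widehat U_n=C_n^{-1}\sum_{i<j}\widehat H_{ij}$ and $\widehat\sigma_n^2=C_n^{-1}\sum_{i<j}\widehat H_{ij}^2$, with $0/0=0$.

KREDIT is the case $k=1$, $P=0$, $\tau=\infty$ with trained pilots.

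For $Z\in[0,1]^r$ we use the following *$(k,\ell)$-design*, which needs no pilots. Cut the cube into $\lfloor(n/k)^{1/r}\rfloor^r$ equal cubic cells, of side $h\le2(k/n)^{1/r}$. Split the observations in each cell into blocks of size $k$ and at most one smaller block. Within each block, let $P$ project onto polynomials in $Z$ of degree at most $\ell$. There are at most $2n/k$ blocks, so
$$\frac{\operatorname{tr}P+k}{n}\le\frac2k\binom{\ell+r}{r}+\frac kn.\tag{2}$$
Since $Q\mathbf 1=0$, we have $\widehat G_X=-\frac12\mathcal O(QA_XQ)$, where $A_X$ is the raw distance matrix.

## 3 Theory

Appendix A defines the quantities used below. In brief, $\pi_n$ bounds the left side of (2), and $\eta_X,\eta_Y$ bound the normalized squared *approximation* errors, except with probability $\delta_n$. The number $\lambda$ bounds the normalized top conditional eigenvalue of $r_X$, and $K$ is a moment ratio. All may depend on $n$.

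### 3.1 Null calibration beyond the product rate

Let $d_{\rm K}(T)=\sup_y|\Pr(T\le y)-\Phi(y)|$, and define
$$\mathcal E=\begin{cases}\pi_n+\eta_X+\eta_Y+n\eta_X\eta_Y,&\tau=\infty,\\[2pt] \pi_n+(\lambda^2+n^{-1})/\tau^2+\tau\eta_X+n\tau\eta_Y,&\tau\le1.\end{cases}$$

**Theorem 1** (Feasible Gaussian calibration). *Under $X\perp\!\!\!\perp Y\mid Z$ and Assumptions 1–2, an absolute constant $C$ satisfies*
$$d_{\rm K}(T_n)\le C\{(A_n+B_n)^{1/5}+(K^2\mathcal E)^{2/5}\}+\delta_n\tag{3}$$
*when $\tau=\infty$. When $\tau\le1$, the bound holds with $1/3$ in place of $2/5$. In both cases, (1) holds if $A_n+B_n+K^2\mathcal E+\delta_n\to0$.*

The variance of the block fits enters only through $\pi_n$, which is not multiplied by $n$. Clipping gives a further gain. Suppose that $K$ is bounded, $\pi_n+\delta_n\to0$ and $\lambda=O(n^{-1/2})$. A level $\tau$ slightly above the order $n^{-1/2}$ then gives (1) whenever
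$$\eta_Y=o(n^{-1/2}),\qquad \eta_X=o(n^{1/2}).$$
Thus $n\eta_X\eta_Y$, and even $\eta_X$, may diverge.

Now let $\mathcal G_n$ be the Gaussian location class of Assumption 3, with smoothness $s_X,s_Y$. Put $\Delta_X=pn^{1-4s_X/r}$ and $\Delta_Y=qn^{1-4s_Y/r}$, and consider the condition
$$\min(\Delta_X,\Delta_Y)\to0,\qquad \max(\Delta_X,\Delta_Y)=o(n^2).\tag{4}$$

**Theorem 2** (Attainable dimensions). *Let $p,q\to\infty$ and let (4) hold. Suppose that $\min(s_X,s_Y)\ge r/2$, or $\min(p,q)\ge n$, or $\max(\Delta_X,\Delta_Y)\le1$ eventually. Label the variables so that $\Delta_X\ge\Delta_Y$. Then there are deterministic $k,\ell,\tau$ for which (1) holds along every sequence of laws in $\mathcal G_n$. In the third case one may take $\tau=\infty$.*

For $p=q=d$ and common smoothness $s$, the range is $d=o(n^{4s/r-1})$. For $r=s_X=s_Y=1$, it is $\min(p,q)=o(n^3)$ and $\max(p,q)=o(n^5)$. No density is required for $Z$.

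**Corollary 1** (Constant and analytic means). *In Assumption 3, take $r=1$ and $p=q=d$, and use $\tau=\infty$.*

*(i) If the means are constant, the $(\lceil\sqrt n\rceil,0)$-design gives $d_{\rm K}(T_n)\le C(n^{-1}+d^{-2})^{1/5}$.*

*(ii) If $\|F_X^{(j)}\|,\|F_Y^{(j)}\|\le j!L^{j+1}$ for all $j\ge0$, a suitable design gives $d_{\rm K}(T_n)\le C\{\log(nd)/n+d^{-2}\}^{1/5}$.*

*Here $C$ depends only on $L$, and (1) holds whenever the bound tends to zero.*

After rescaling, part (ii) covers the sine–cosine model in Figure 1 of the KREDIT paper.

### 3.2 Power at the oracle scale

Under (1), the test has the oracle's limiting power against contiguous alternatives. The unclipped statistic also has the following guarantee.

**Theorem 3** (Shrinking signals). *Let $\tau=\infty$ and let Assumptions 1–2 hold with $\mathcal E+\delta_n\to0$. If $\mathbb E\|\mathbb E[t\mid Z]\|^2=O(\theta)$ and $n\theta/(a_Xa_Y)\to\infty$, then $\widehat U_n/\theta\xrightarrow{P}1$ and $T_n\xrightarrow{P}\infty$.*

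The condition on $\mathbb E[t\mid Z]$ limits cancellation across conditioning values.

### 3.3 Nuisance-dependent lower bounds

**Theorem 4** (Necessity). *Let $p,q\to\infty$ and $s_X,s_Y>0$. If (4) fails, no statistic $\widehat U_n$ satisfies the first relation in (1) along every sequence in $\mathcal G_n$. This remains true if $Z$ is known to be uniform and $O(n)$ additional observations are supplied.*

The next result covers tests that make no attempt to reproduce the oracle. Let $\mathcal A_n(m)$ contain the laws for which $Z$ is uniform and independent of $(X,Y)$, $n\theta\ge m$, and Assumption 1 holds with $a_X=a_Y=a_0$. Here $a_0$ is a sufficiently large absolute constant.

**Theorem 5** (Power threshold). *Let $p,q\to\infty$ and $\alpha\in(0,1)$.*

*(i) If $\Delta_X,\Delta_Y\to0$, some test has asymptotic size $\alpha$ uniformly over $\mathcal G_n$ and power tending to one uniformly over $\mathcal A_n(m_n)$, for every $m_n\to\infty$.*

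*(ii) If $\Delta_X,\Delta_Y\to\infty$, there is $m_n\to\infty$ such that all tests $\psi_n$ with $\limsup_n\sup_{\mathcal G_n}\mathbb E\psi_n\le\alpha$ satisfy $\limsup_n\inf_{\mathcal A_n(m_n)}\mathbb E\psi_n\le\alpha$.*

## 4 Conclusions

In the regimes of Theorem 2, condition (4) describes exactly when the conclusion of the KREDIT theorem can be achieved. The extension uses a modified statistic and a moment bound that is uniform in the conditioning value. Three questions remain open: the unbalanced case with smoothness below $r/2$ and dimension below $n$, data-driven tuning, and the power of the clipped statistic beyond contiguous alternatives. We have not studied numerical performance.

## A Assumptions

**Assumption 1** (Moments). We have $\mathbb E\|X\|^2+\mathbb E\|Y\|^2<\infty$ and $\sigma>0$. For almost every $z$, two independent draws given $Z=z$ satisfy
$$\|\langle r_X,r_X'\rangle\|_4\le a_X,\qquad \|\langle r_Y,r_Y'\rangle\|_4\le a_Y.$$
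Set $K=a_Xa_Y/\sigma$. Let $\lambda\le1$ be such that $\Sigma_X(z)=\mathbb E[r_X\otimes r_X\mid Z=z]$ has operator norm at most $\lambda a_X$. The value $\lambda=1$ is always admissible.

**Assumption 2** (Approximation). Put $\beta_{X,i}=\sum_jQ_{ij}(m_X-\widetilde m_X)(Z_j)$, and define $\beta_{Y,i}$ likewise. The deterministic numbers $\pi_n,\eta_X,\eta_Y$ satisfy, with probability at least $1-\delta_n$,
$$\operatorname{tr}P+k\le n\pi_n,\qquad \sum_i\|\beta_{X,i}\|^2\le na_X\eta_X,\qquad \sum_i\|\beta_{Y,i}\|^2\le na_Y\eta_Y.$$

**Assumption 3** (The class $\mathcal G_n$). The variable $Z$ has any law on $[0,1]^r$, and
$$X=\sqrt p\,F_X(Z)+\varepsilon_X,\qquad Y=\sqrt q\,F_Y(Z)+\varepsilon_Y.$$
The errors are standard Gaussian vectors, independent of each other and of $Z$. The maps $F_X,F_Y$ have Hölder norms of orders $s_X,s_Y$ at most a fixed $L>0$.

For order $s$, this means that the partial derivatives up to order $\lceil s\rceil-1$ have Euclidean norm at most $L$, and that the highest ones are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. It suffices that every coordinate of the conditional mean lie in the scalar Hölder ball.

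## B Proofs of the main results

For a random element $V$ of a Hilbert space and $\nu\in\{2,4\}$, write $[V]_\nu=\|\mathbb EV^{\otimes\nu}\|^{1/\nu}$. For a family $(V_b)$, put
$$\mathcal N_\nu(V)=\Big(\sum_b[V_b-\mathbb EV_b]_\nu^2\Big)^{1/2}+\sum_b\|\mathbb EV_b\|.$$
Lemma 1 gives the rules for these quantities, which we use throughout.

### B.1 Proof of Theorem 1

Rescale the features so that $a_X=a_Y=1$. Conditional independence and Lemma 1(i) give $\sigma=1/K\le1$. We may assume $K^2\mathcal E\le1$, and hence $\mathcal E\le1$.

In Steps 1 and 2, condition on $\mathcal Z$ in the event of Assumption 2. The $2n$ residuals are then independent and centered, with $[\,\cdot\,]_4\le1$. Since $\sum_jP_{ij}^2=P_{ii}$,
$$\widehat r_X=Qr_X+\beta_X,\qquad Q\beta_X=\beta_X,\qquad [(Pr_X)_i]_4^2\le CP_{ii},\tag{5}$$
and likewise for $Y$. Write $b_{X,i}=\|\beta_{X,i}\|^2$ and $b_{Y,i}=\|\beta_{Y,i}\|^2$. Set $H_{ii}=0$ and
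$$D=\Big|\sum_{i\ne j}(\widehat H_{ij}-H_{ij})\Big|+\|\widehat H-H\|_F.$$

**Step 1: if $\tau=\infty$, then $\|D\|_4\le Cn\sqrt{\mathcal E}$.**

Let $\widehat t_i=\widehat r_{X,i}\otimes\widehat r_{Y,i}$. For each block $b$, idempotence of $Q$ gives
$$\widehat S_b:=\sum_{i\in b}\widehat t_i=\sum_{i,j\in b}Q_{ij}r_{X,i}\otimes r_{Y,j}+\sum_{i\in b}(r_{X,i}\otimes\beta_{Y,i}+\beta_{X,i}\otimes r_{Y,i}+\beta_{X,i}\otimes\beta_{Y,i}).\tag{6}$$
Put $S_b=\sum_{i\in b}t_i$ and $V_b=\widehat S_b-S_b$. The quadratic part of $V_b$ is $-\sum_{i\in b}r_{X,i}\otimes(Pr_Y)_i$, which is a martingale sum once all the $Y_j$ are revealed. Therefore
$$\sum_b[V_b-\mathbb EV_b]_4^2\le Cn(\pi_n+\eta_X+\eta_Y),\qquad \sum_b\|\mathbb EV_b\|\le n\sqrt{\eta_X\eta_Y}.$$
Thus $\mathcal N_4(V)\le C\sqrt{n\mathcal E}$ and $\mathcal N_4(S)\le C\sqrt n$. The between-block part of $\sum(\widehat H_{ij}-H_{ij})$ equals
$$\sum_{b\ne b'}\{2\langle S_b,V_{b'}\rangle+\langle V_b,V_{b'}\rangle\},$$
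whose $L^4$ norm is at most $Cn\sqrt{\mathcal E}$ by Lemma 1(iv). The within-block sums of $H_{ij}$ are independent and centered, with $L^4$ norms at most $C|b|$. Their total has norm at most $C\sqrt{nk}\le Cn\sqrt{\mathcal E}$.

For the Frobenius norm, let $x_i=[\widehat t_i-t_i]_4$. By (5),
$$x_i^2\le C(P_{ii}+b_{X,i}+b_{Y,i}+b_{X,i}b_{Y,i}).$$
Since $\sum_ib_{X,i}b_{Y,i}\le n^2\eta_X\eta_Y$, we get $\sum_ix_i^2\le Cn\mathcal E$. The norm $\|\widehat H_{ij}-H_{ij}\|_4$ is at most $x_i+x_j+x_ix_j$ between blocks and at most one within blocks. Summing the squares and applying Minkowski's inequality finishes the step.

**Step 2: if $\tau\le1$, then $\|D\|_2\le Cn\sqrt{\mathcal E}$.**

Here $\mathcal E\le1$ implies $\lambda\le\tau$. Let $G_X$ be $\operatorname{Gram}(r_X)$ with its diagonal removed. Put $\widetilde G_X=\mathcal O\operatorname{Gram}(Qr_X)$ and $\mathcal B_X=\operatorname{Gram}(\beta_X)$, with the same notation for $Y$. By (5), for either variable,
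$$\mathbb E\widetilde G_{ij}^2\le C,\qquad \mathbb E\|\widetilde G-G\|_F^2\le Cn^2\pi_n.\tag{7}$$
Also $\mathbb E\langle(Qr_X)_i,\beta_{X,j}\rangle^2\le\lambda b_{X,j}$. Hence
$$\widehat G_X=G_X+\Xi+\mathcal O\mathcal B_X,\qquad \mathbb E\|\Xi\|_F^2\le Cn^2(\pi_n+\lambda\eta_X)\le Cn^2\mathcal E.$$

We first show that clipping barely changes $G_X$. In the expansion of $\mathbb E\operatorname{tr}G_X^4$, a term with four distinct indices is the trace of a product of four operators $\Sigma_X(Z_i)$. Each has Hilbert–Schmidt norm at most one and operator norm at most $\lambda$, so the term is at most $\lambda^2$. At most $2n^3$ other terms are nonzero, and each is at most one by Hölder's inequality. Since $(|y|-n\tau)_+^2\le y^4/(n\tau)^2$,
$$\mathbb E\|\Pi G_X-G_X\|_F^2\le\frac{n^4\lambda^2+2n^3}{n^2\tau^2}\le2n^2\mathcal E.$$

Next we control the bias matrix. The map $\Pi$ is the Frobenius projection onto a convex set, so
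$$\|\Pi A-\Pi A'\|_F^2\le\langle\Pi A-\Pi A',A-A'\rangle_F.$$
In particular, $\Pi$ is nonexpansive. The map $\mathcal O$ is an orthogonal projection and at most doubles operator norms. As $\mathcal B_X$ is positive semidefinite,
$$\|\Pi\widehat G_X-\Pi(G_X+\Xi)\|_F^2\le4n\tau\operatorname{tr}\mathcal B_X\le4n^2\tau\eta_X.$$
Together with $\mathbb E\|G_X-\mathcal OG_X\|_F^2\le nk$, these bounds yield
$$\mathbb E\|M-G_X\|_F^2\le Cn^2\mathcal E,\qquad \|M\|_{\rm op}\le2n\tau.\tag{8}$$

Both $\mathcal O$ and $\Pi$ preserve the identity $QAQ=A$, so $QMQ=M$. Consequently,
$$\sum_{i\ne j}(\widehat H_{ij}-H_{ij})=\langle M-G_X,G_Y\rangle_F+2\sum_i\langle r_{Y,i},(M\beta_Y)_i\rangle+\langle M,\mathcal B_Y\rangle_F.$$
The pair $(M,G_X)$ is independent of the $Y_i$, and the entries $G_{Y,ij}$, $i<j$, are orthogonal. The first term therefore has second moment at most $2\mathbb E\|M-G_X\|_F^2$. The second has second moment at most $16n^3\tau^2\eta_Y\le16n^2\mathcal E$. The third is at most $2n^2\tau\eta_Y\le2n\mathcal E$ in absolute value.

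Finally, with $\circ$ denoting the entrywise product,
$$\widehat H-H=(M-G_X)\circ\widetilde G_Y+G_X\circ(\widetilde G_Y-G_Y)+M\circ(\widehat G_Y-\widetilde G_Y).$$
Independence, (7) and (8) bound the expected squared Frobenius norms of the first two terms by $Cn^2\mathcal E$. For the third,
$$\mathbb E(\widehat G_Y-\widetilde G_Y)_{ij}^2\le C(b_{Y,i}+b_{Y,j}+b_{Y,i}^2+b_{Y,j}^2),$$
and each row of $M$ has norm at most $2n\tau$. Its expected squared norm is thus at most $Cn^2\tau^2(n\eta_Y+n^2\eta_Y^2)\le Cn^2\mathcal E$.

**Step 3: studentization.**

Let $T^o=\sqrt{C_n}U_n^o/\sigma$ and $\sigma_o^2=C_n^{-1}\sum_{i<j}H_{ij}^2$. Fix $x\le1/4$, and suppose that $D\le x\sqrt{C_n}\sigma$ and $|\sigma_o/\sigma-1|\le x$. Then
$$|\sqrt{C_n}\widehat U_n/\sigma-T^o|\le x,\qquad |\widehat\sigma_n/\sigma-1|\le2x.$$
We have $|\Phi(y\pm(x+2x|y|))-\Phi(y)|\le Cx$ uniformly in $y$. Lemma 2 and Markov's inequality now give
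$$d_{\rm K}(T_n)\le C\{(A_n+B_n)^{1/5}+x+A_n/x^2+(K^2\mathcal E)^{\nu/2}/x^\nu\}+\delta_n,$$
with $\nu=4$ in Step 1 and $\nu=2$ in Step 2. Take $x=A_n^{1/3}+(K^2\mathcal E)^{\nu/(2\nu+2)}$; the claim is trivial if this exceeds $1/4$. The same estimates prove (1). ∎

### B.2 Proofs of Theorem 2 and Corollary 1

By Lemma 3, for large $p,q$ and uniformly over $\mathcal G_n$, we may take $a_X=a_Y$ to be an absolute constant, and
$$\sigma\asymp1,\qquad \lambda\le Cp^{-1/2},\qquad \|\mathbb E[t\otimes t]\|_{\rm op}\le C(pq)^{-1/2}.\tag{9}$$
Hence $K\le C$, $A_n\le C/n$ and $B_n\le\|\mathbb E[t\otimes t]\|_{\rm op}^2/\sigma^2\le C/(pq)$.

In the notation of that lemma, $m_X=p^{1/4}\bar\mu\circ F_X$, where $\bar\mu(y)=p^{-1/4}\mu(\sqrt p\,y)$ satisfies $\|D^j\bar\mu\|\le j!2^{j/2}$ for $j\ge1$. Let $s=\max(s_X,s_Y)$ and $\ell=\lceil s\rceil-1$. By the chain rule and Taylor's theorem, $m_X$ is within $Cp^{1/4}h^{s_X}$ of a polynomial of degree at most $\ell$ on each cell. The contraction $Q$ annihilates these polynomials. Thus $\delta_n=0$, and we may take
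$$\eta_X=Ck^{2s/r}\sqrt{\Delta_X/n},\qquad \eta_Y=Ck^{2s/r}\sqrt{\Delta_Y/n}.$$

If $\Delta_X\le1$, choose $\tau=\infty$. Then (2) gives
$$\mathcal E\le C\{k^{-1}+k/n+k^{4s/r}(n^{-1/2}+\sqrt{\Delta_Y})\}.$$
If $\Delta_X>1$, the hypotheses imply $p\ge n$. The choice $\tau=k/\sqrt n$ gives
$$\mathcal E\le C\{k^{-1}+k/n+k^{1+2s/r}(\sqrt{\Delta_X}/n+\sqrt{\Delta_Y})\}.$$
Under (4), both bounds vanish when $k\to\infty$ slowly enough. Theorem 1 now proves Theorem 2.

For the corollary we may assume that the claimed bound is small. In (i), $\eta_X=\eta_Y=0$ and $\mathcal E\le Cn^{-1/2}$.

In (ii), Faà di Bruno's formula gives $\|(\bar\mu\circ F_X)^{(j)}\|\le j!L_1^j$ for $j\ge1$, where $L_1=L+\sqrt2L^2$. Take $\ell=\lceil\log(nd)\rceil$ and $k=\lceil\sqrt{n\ell}\rceil$. Since $\ell/n$ is small, $L_1h\le e^{-1}$. Taylor's theorem gives $\eta_X,\eta_Y\le C\sqrt d\,(nd)^{-2}$, and so $\mathcal E\le C\sqrt{\ell/n}$. Apply (3) in both cases. ∎

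### B.3 Proof of Theorem 3

Normalize $a_X=a_Y=1$ and work on the event of Assumption 2. Put $\bar t_i=\mathbb E[t_i\mid Z_i]$. By hypothesis,
$$\sum_i\|\bar t_i\|^2=O_P(n\theta),\qquad \Big\|\sum_i\bar t_i-n\mathbb Et\Big\|=O_P(\sqrt{n\theta}).$$
Identity (6) remains valid and gives
$$\bar S_b:=\mathbb E[\widehat S_b\mid\mathcal Z]=\sum_{i\in b}(Q_{ii}\bar t_i+\beta_{X,i}\otimes\beta_{Y,i}).$$
By Cauchy–Schwarz, $\sum_iP_{ii}\|\bar t_i\|=O_P(n\sqrt{\pi_n\theta})$ and $\sum_i\|\beta_{X,i}\|\|\beta_{Y,i}\|\le\sqrt{n\mathcal E}=o(n\sqrt\theta)$. Therefore
$$\Big\|\sum_b\bar S_b\Big\|^2=n^2\theta\{1+o_P(1)\},\qquad \sum_b\|\bar S_b\|=O_P(n\sqrt\theta),$$
while $\sum_b\|\bar S_b\|^2\le2k\sum_i\|\bar t_i\|^2+2n\mathcal E=o_P(n^2\theta)$.

Condition on $\mathcal Z$, and split the quadratic part of (6) into $i=j$, $i<j$ and $i>j$. After centering, each part is a martingale sum. Since $\sum_{i,j}Q_{ij}^2\le n$, Lemma 1 gives $\sum_b[\widehat S_b-\bar S_b]_2^2\le Cn$. By Lemma 1(iv),
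$$2C_n\widehat U_n=\sum_{b\ne b'}\langle\bar S_b,\bar S_{b'}\rangle+O_P(n+n^{3/2}\sqrt\theta)=n^2\theta\{1+o_P(1)\}.$$
Finally, $\sum_i[\widehat t_i]_2^2\le C\sum_i(1+b_{X,i})(1+b_{Y,i})\le Cn$. Hence $\widehat\sigma_n=O_P(1)$, and $T_n\to\infty$ in probability. ∎

### B.4 Proof of Theorem 4

Let $N$ be the total sample size, so $n\le N\le Cn$. Take $Z$ uniform, and cut its cube into $J=h^{-r}$ cells with $h^{-1}=\lceil N^{1/r}\rceil$. Suppose that a statistic with the stated property exists. By (9),
$$n(\widehat U_n-U_n^o)\xrightarrow{P}0\tag{10}$$
uniformly over $\mathcal G_n$. Thus (10) also holds under any prior whose mass on $\mathcal G_n$ tends to one. Along a subsequence, and up to exchanging $X$ and $Y$, one of the following cases occurs. In each, $\gamma>0$ is a small fixed constant.

**Case 1: $\Delta_X,\Delta_Y\ge c_0>0$.**

Let $u\in\{\pm1\}^p$ and $v\in\{\pm1\}^q$ be independent uniform sign vectors, and put
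$$w=(\kappa_Xu,\kappa_Yv),\qquad \kappa_X^4=\frac{\gamma}{Np},\qquad \kappa_Y^4=\frac{\gamma}{Nq}.\tag{11}$$
The overlap $W=w^\top w'$ is a Rademacher sum with variance $2\gamma/N$. It is sub-Gaussian, so
$$\mathbb Ee^{yNW^2}\le(1-4\gamma y)^{-1/2},\qquad 0\le y<1/(4\gamma).\tag{12}$$
Give $(X,Y)$ the conditional mean $\xi(Z)w$, where $\xi$ is the field of Lemma 4. The Hölder norm of $F_X$ is at most $C\kappa_Xh^{-s_X}\le C(\gamma/\Delta_X)^{1/4}$, and likewise for $F_Y$. These laws lie in $\mathcal G_n$ for small $\gamma$.

Let $N_c$ count the observations in cell $c$. The indicators that two observations share a cell are pairwise independent, so Chebyshev's inequality gives $\sum_cN_c^2\le3N$ with probability tending to one. Let $\mathcal L$ be the likelihood ratio of the mixture to the zero-mean law $\mathbb P_0$. On that event, Lemma 4 and (12) give
$$\mathbb E_0[\mathcal L^2\mid\mathcal Z]=\mathbb E\Big[\exp\Big\{W\sum_i\xi(Z_i)\xi'(Z_i)\Big\}\Bigm|\mathcal Z\Big]\le\mathbb Ee^{3^{r+1}NW^2/2}\le C.$$
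The mixture is therefore contiguous to $\mathbb P_0$.

Let $U^{(0)}$ be the oracle formula for $\mathbb P_0$, which is a known function of the data. By (10) and contiguity, $n(\widehat U_n-U^{(0)})\to0$ in probability under the mixture. A second use of (10) gives
$$n(U^{(0)}-U_n^o)\xrightarrow{P}0.\tag{13}$$

We contradict this by direct calculation. The integral $\int\xi^2$ has mean $1/2$ and variance $O(h^r)$, so it suffices to fix $(\xi,w)$ with $\int\xi^2\ge1/4$. By Lemma 3(ii),
$$e_X:=\mu(\kappa_X\xi(Z)u)-\mu(0)=\xi(Z)g_X+O(\kappa_Xn^{-1/4}),\tag{14}$$
where $g_X=\kappa_XD\mu(0)u$ has norm of exact order $n^{-1/4}$. Hence $b=\mathbb E[e_X\otimes e_Y]$ satisfies $\|b\|^2\asymp1/n$.

The tensor used by $U^{(0)}$ is $(r_X+e_X)\otimes(r_Y+e_Y)=t+b+V$, where $\mathbb EV=0$ and $[V]_2\le Cn^{-1/4}$. Lemma 1(iv) yields
$$U^{(0)}-U_n^o=\|b\|^2+\frac2n\sum_{i\le n}\langle t_i+V_i,b\rangle+O_P(n^{-5/4}).$$
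By (9), the middle term has $L^2$ norm at most $Cn^{-1}\{(pq)^{-1/4}+n^{-1/4}\}=o(1/n)$. This contradicts (13).

**Case 2: $\Delta_X\ge c_0n^2$.**

Now $p\ge c_0n^{1+4s_X/r}$, so $J/p\to0$. Let $Y$ be pure noise. The entries $G_{Y,ij}=\langle r_{Y,i},r_{Y,j}\rangle$, $i<j$, are then observable and orthogonal. Their $L^2$ and $L^4$ norms are of order one.

Let $\Omega$ be a symmetric $J\times J$ matrix with zero diagonal and independent uniform signs above it. We use that $\|\Omega\|_{\rm op}/\sqrt J\to2$ in probability (Füredi & Komlós, 1981). If $\|\Omega\|_{\rm op}\le4\sqrt J$, draw a $J\times p$ matrix with rows $f_c$ and independent columns distributed as
$$N\big(0,\gamma p^{-1/2}(4\sqrt J\,I+\Omega)\big).$$
Otherwise set $f_c=0$.

Let $\chi_c\in[0,1]$ be rescaled copies of one smooth bump, supported inside cell $c$ and equal to one on its concentric cube of side $h/2$. Give $X$ the conditional mean $f=\sum_c\chi_cf_c$. By chi-squared concentration, the event
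$$\mathcal H=\{\|\Omega\|_{\rm op}\le4\sqrt J,\ \max_c\|f_c\|^2\le8\gamma\sqrt{Jp}\}$$
has probability tending to one. On $\mathcal H$, the Hölder norm of $f/\sqrt p$ is at most $C\sqrt\gamma\,(n^2/\Delta_X)^{1/4}\le L$, and $\sup\|f\|^2=o(p)$.

Suppose that $Z_i,Z_j$ lie in distinct cells $c,c'$. Given an admissible $\Omega$, the variable $f_c^\top f_{c'}/\sqrt p$ has mean $\gamma\Omega_{cc'}$ and variance $O(J/p)$. Substituting $\varepsilon_{X,i}=X_i-f(Z_i)$ in Lemma 3(i) shows that
$$2\sqrt2\,G_{X,ij}=X_i^\top X_j/\sqrt p-\gamma\chi_c(Z_i)\chi_{c'}(Z_j)\Omega_{cc'}+e_{ij},$$
where $\mathbb E[e_{ij}^2\mathbf 1_{\mathcal H}\mid\mathcal Z]=o(1)$ uniformly. Multiply by $G_{Y,ij}$ and sum over pairs among the first $n$ observations. By orthogonality the errors contribute $o_P(n)$, and the pairs sharing a cell contribute $O_P(\sqrt n)$ to the oracle sum. Thus (10) produces a statistic $\widehat\Lambda$ with $\widehat\Lambda-\Lambda=o_P(n)$, where
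$$\Lambda=\sum_{c<c'}\Omega_{cc'}y_{cc'},\qquad y_{cc'}=\sum_{i\ne j\le n}\chi_c(Z_i)\chi_{c'}(Z_j)G_{Y,ij}.$$

We show that no such statistic exists. Let $\mathbf X$ be the $N\times p$ data matrix. Given $(\mathbf X,\mathcal Z)$, the $y_{cc'}$ are orthogonal and independent of $\Omega$. The Bayes risk for estimating $\Lambda$ under squared loss therefore equals
$$\sum_{c<c'}\mathbb E\big[\mathbb E(y_{cc'}^2\mid\mathcal Z)\operatorname{Var}(\Omega_{cc'}\mid\mathbf X,\mathcal Z)\big].\tag{15}$$
With probability bounded below, each of $c,c'$ contains exactly one observation, whose index is at most $n$ and at which the bump equals one. Fix such a $\mathcal Z$. Then $\mathbb E(y_{cc'}^2\mid\mathcal Z)$ is bounded below.

Reveal the other signs of $\Omega$, which can only lower the expected conditional variance. With probability tending to one, both completions are admissible. Under either one, $\mathbf X$ has $p$ independent centered Gaussian columns with covariance at least $I$. The two covariances differ in two entries, by $2\gamma/\sqrt p$. The Kullback–Leibler divergence between the two laws is thus at most $C\gamma^2$, and their total variation distance is at most $1/2$ for small $\gamma$. The expected posterior variance of a uniform sign is at least one minus that distance. Hence (15) is at least $c_1n^2$ for some $c_1>0$.

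On the other hand, the cell counts have bounded moments, so $\|y_{cc'}\|_4\le C$ and
$$\mathbb E\Lambda^4\le3\,\mathbb E\Big(\sum_{c<c'} y_{cc'}^2\Big)^2\le Cn^4.$$
Truncating $\widehat\Lambda$ at $\pm Bn$ therefore gives risk at most $n^2\{o(1)+C/B^2\}$. For large $B$ this contradicts the bound on (15). ∎

### B.5 Proof of Theorem 5

On $\mathcal A_n(m_n)$ we have $\beta_X=\beta_Y=0$ and $\mathbb E[t\mid Z]=\mathbb Et$. Part (i) follows from Theorems 2 and 3.

For (ii), take $Z$ uniform and use (11) with $N=n$ and $\gamma=1/8$. Let the integer $R$ tend to infinity slowly, with $R^{12}=o(n)$, and set $h^{-1}=\lceil(nR^4)^{1/r}\rceil$. With independent copies $w_l,\xi_l$ and standard Gaussian noise $\varepsilon$, compare the mixtures
$$(X,Y)=\sum_{l\le R}\xi_l(Z)w_l+\varepsilon\qquad\text{and}\qquad (X,Y)=\sum_{l\le R}\zeta_lw_l+\varepsilon.$$
In the second model, the $\zeta_l$ have the marginal law of the field and are drawn independently for every observation.

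*Membership.* In the first model, $F_X$ has Hölder norm at most $CR^{1+4s_X/r}\Delta_X^{-1/4}$, and likewise for $F_Y$. It lies in $\mathcal G_n$ if $R$ grows slowly enough.

In the second, Lemma 3 gives $[r_X]_4,[r_Y]_4\le C+CRn^{-1/4}$, so Assumption 1 holds with $a_0$. Expanding as in (14),
$$\mathbb Et=\tfrac12\sum_lg_{X,l}\otimes g_{Y,l}+O\{R^3(\kappa_X+\kappa_Y)n^{-1/2}\}.$$
The remainder is $o(n^{-1/2})$. Since $D\mu(0)$ is a multiple of an isometry, the squared norm of the leading term is of exact order
$$\frac1n\sum_{l,l'}\frac{u_l^\top u_{l'}}p\,\frac{v_l^\top v_{l'}}q=\frac Rn\{1+O_P((pq)^{-1/2})\}.$$
The second model thus lies in $\mathcal A_n(c_2R)$ with prior probability tending to one, for some $c_2>0$.

*Indistinguishability.* Let $I$ index the points having another point at sup-distance less than $2h$, and let $N_c^I$ count them by cell. The sum $\sum_c(N_c^I)^2$ is at most twice the number of ordered close pairs, whose mean is $O(nR^{-4})$. Condition on $\mathcal Z$ in the event $3^r\sum_c(N_c^I)^2\le nR^{-3}$, which has probability tending to one.

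Consider one component $xw^\top$ added to the noise matrix, with $x_i=\xi(Z_i)$ or with independent $x_i=\zeta_i$. Let $\mathcal L$ be its mixture likelihood ratio to $\mathbb P_0$. Let $\mathcal L_*$ be the ratio after setting $x_i=0$ on $I$. By Lemma 4, $\mathcal L_*$ is the same in both models, and the sums $S=\sum_{i\notin I}x_ix_i'$ and $V=\sum_{i\in I}x_ix_i'$ are independent. Hoeffding's lemma, Lemma 4 and (12) give
$$\mathbb E_0(\mathcal L-\mathcal L_*)^2=\mathbb E[e^{WS}(e^{WV}-1)]\le\mathbb E[e^{nW^2/2}(e^{nR^{-3}W^2/2}-1)]\le CR^{-3}.$$
Exchanging one component therefore costs at most $CR^{-3/2}$ in total variation. Adding the other, independent components cannot increase this distance. After $R$ exchanges the total is at most $CR^{-1/2}\to0$, which proves (ii) with $m_n=c_2R$. ∎

## C Supporting lemmas

**Lemma 1.** *Let $\nu\in\{2,4\}$, and assume that the required moments are finite.*

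*(i) For independent $V,W$, we have $\|\langle V,W\rangle\|_\nu\le[V]_\nu[W]_\nu$, with equality for independent copies. Moreover, $[\,\cdot\,]_\nu$ is a seminorm, equals the norm on constants, and satisfies $\|\mathbb EV\|\le[V]_2\le[V]_4$.*

*(ii) For independent $V,W$, we have $[V\otimes W]_\nu=[V]_\nu[W]_\nu$. Without independence, $[V\otimes W]_2\le[V]_4[W]_4$.*

*(iii) Martingale differences satisfy $[\sum_iV_i]_\nu^2\le C\sum_i[V_i]_\nu^2$.*

*(iv) If the pairs $(V_b,W_b)$ are independent over $b$, then $\|\sum_{b\ne b'}\langle V_b,W_{b'}\rangle\|_\nu\le C\mathcal N_\nu(V)\mathcal N_\nu(W)$.*

*Proof.* Independence gives $\mathbb E\langle V,W\rangle^\nu=\langle\mathbb EV^{\otimes\nu},\mathbb EW^{\otimes\nu}\rangle$, which proves the first claim. In particular, $[V]_\nu^2=\|\langle V,V'\rangle\|_\nu$. Expanding $\langle V+W,V'+W'\rangle$ proves the triangle inequality. The rest of (i) and (ii) follows from this representation and Hölder's inequality.

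For (iii), put $V=\sum_iV_i$. The scalars $\langle V_i,V'\rangle$ are martingale differences once $V'$ is revealed. The Burkholder and Minkowski inequalities give
$$[V]_\nu^4\le C\sum_i\|\langle V_i,V'\rangle\|_\nu^2\le C[V]_\nu^2\sum_i[V_i]_\nu^2.$$

For (iv), first take both families centered. The sum over $b<b'$ has martingale differences $\langle\sum_{b<b'}V_b,W_{b'}\rangle$. By (i) and (iii), their norms are at most $C\mathcal N_\nu(V)[W_{b'}]_\nu$, and Burkholder's inequality applies. The sum over $b>b'$ is symmetric. In general, each mixed term is an independent centered sum such as $\sum_b\langle V_b-\mathbb EV_b,\sum_{b'\ne b}\mathbb EW_{b'}\rangle$, and is bounded in the same way. The deterministic term is immediate. ∎

**Lemma 2.** *Under the null, $d_{\rm K}(T^o)\le C(A_n+B_n)^{1/5}$ and $\mathbb E(\sigma_o^2/\sigma^2-1)^2\le2A_n$.*

*Proof.* This is the standard argument of Hall (1984). Heyde & Brown (1970) show that martingale differences with $\sum_j\mathbb Ed_j^2=1$ satisfy
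$$d_{\rm K}\Big(\sum_jd_j\Big)\le C\Big\{\sum_j\mathbb Ed_j^4+\operatorname{Var}\sum_j\mathbb E[d_j^2\mid\mathcal F_{j-1}]\Big\}^{1/5}.$$
Take $d_j=\sum_{i<j}H_{ij}/(\sqrt{C_n}\sigma)$. Conditioning on $U_j$ gives $\sum_j\mathbb Ed_j^4\le CA_n$.

The predictable variance is $(C_n\sigma^2)^{-1}\sum_j\sum_{i,i'<j}\Gamma(U_i,U_{i'})$. Its diagonal part has variance at most $CA_n$. Its off-diagonal part has variance at most $CB_n$, because $\Gamma$ is canonical. The second claim is Hoeffding's variance bound for the U-statistic with kernel $H^2$. ∎

**Lemma 3.** *For $\varepsilon\sim N(0,I_p)$, let $\mu(u)=\mathbb E\phi(u+\varepsilon)$ and $\varrho(u,\varepsilon)=\phi(u+\varepsilon)-\mu(u)$.*

*(i) With $v=2p+\|u-u'\|^2$,*
$$\Big\|\langle\varrho(u,\varepsilon),\varrho(u',\varepsilon')\rangle-\frac{\varepsilon^\top\varepsilon'}{2\sqrt v}\Big\|_4\le Cp^{-1/2}.$$
*The covariance operator of $\varrho(u,\varepsilon)$ has norm at most $Cp^{-1/2}$.*

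*(ii) For $j\ge1$, we have $\|D^j\mu(u)\|\le j!\,p^{1/4}(2/p)^{j/2}$. Moreover, $\|D\mu(u)y\|^2=c_p\|y\|^2$ with $c_p\asymp p^{-1/2}$.*

*Proof.* (i) The inner product is the double centering, in $(\varepsilon,\varepsilon')$, of $-\frac12\sqrt V$, where $V=\|u-u'+\varepsilon-\varepsilon'\|^2$. We have $\|V-v\|_8\le C\sqrt v$ and
$$\Big|\sqrt V-\sqrt v-\frac{V-v}{2\sqrt v}\Big|\le\frac{(V-v)^2}{2v^{3/2}}.$$
Double centering is bounded on $L^4$ and sends $V$ to $-2\varepsilon^\top\varepsilon'$. This proves the expansion.

The covariance operator has the same nonzero spectrum as the integral operator with this kernel at $u=u'$. The kernel $\varepsilon^\top\varepsilon'$ has operator norm one, and the remainder has Hilbert–Schmidt norm at most $Cp^{-1/2}$.

(ii) Realize $\phi(x)$ as $\omega\mapsto e^{i\omega^\top x}-1$ in the $L^2$ space, regarded as real, of the measure
$$\frac1{4\sqrt\pi}\int_0^\infty N(0,2aI_p)\,a^{-3/2}\,da.$$
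Direct integration gives $\|\phi(x)-\phi(x')\|^2=\|x-x'\|$, as required. Then $\mu(u)=e^{i\omega^\top u-\|\omega\|^2/2}-1$. For a unit vector $y$,
$$\|D^j\mu(u)[y,\dots,y]\|^2=\frac{(2j-1)!!}{4\sqrt\pi}\int_0^\infty\frac{(2a)^ja^{-3/2}}{(1+4a)^{p/2+j}}\,da=\frac{(2j-1)!!}{2^{j+1}\sqrt\pi}\,\mathrm B\Big(j-\frac12,\frac{p+1}2\Big).$$
Finiteness of these integrals justifies differentiation, and Hölder's inequality extends the bound to unequal directions. The beta function is at most $\sqrt\pi\,j!\,(p/2)^{1/2-j}$, and $(2j-1)!!\le2^jj!$. This gives the derivative bound, and the case $j=1$ gives $c_p$. ∎

**Lemma 4.** *Cut $[0,1]^r$ into cubic cells of side $h$. There is a random smooth function $\xi$ with values in $[-1,1]$ such that:*

*(i) its Hölder norm of order $s$ is at most $C_sh^{-s}$;*

*(ii) all values $\xi(z)$ have the same law, with mean zero and variance $1/2$;*

*(iii) its restrictions to sets at pairwise sup-distance at least $2h$ are independent;*

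*(iv) for fixed points $z_i$ with cell counts $N_c$, and all real $y$,*
$$\mathbb E\exp\Big\{y\sum_i\xi(z_i)\xi'(z_i)\Big\}\le\exp\Big(\frac{3^ry^2}2\sum_cN_c^2\Big).$$

*Proof.* Let $\varphi_c$ be rescaled copies of one smooth bump, equal to one on cell $c$ and zero outside the concentric open cube of side $2h$. With independent phases $\Theta_c$ uniform on $[0,2\pi]$, set
$$\xi=\cos\Big(\sum_c\Theta_c\varphi_c\Big).$$
Its derivatives of order $j$ are $O(h^{-j})$, which gives (i). At every point the total phase is uniform modulo $2\pi$, which gives (ii). Separated sets involve disjoint collections of phases, which gives (iii).

For (iv), color the cells by their indices modulo three in each coordinate. Within one color, the cell sums are independent, centered and bounded by $N_c$. Apply Hoeffding's lemma within each color and Hölder's inequality across the $3^r$ colors. ∎
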